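\documentclass[12pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\hS}{\widehat{\Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Limits of Likelihood-Based Sparse Covariance Estimation under Entropy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a $p\times p$ covariance matrix can be estimated in entropy loss from $n$ Gaussian observations when it has at most $k$ nonzero entries above the diagonal and nothing is assumed about its eigenvalues. For fixed $\epsilon>0$, large $n$, $1\le k\le(1-\epsilon)n$, and $\max(k+1,\epsilon n)\le p\le e^{n/\epsilon}$, the minimax risk is of exact order
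\[
\frac{p+k\ln p}{n}+p\ln\Big\{1+\frac1p\Big(\frac pn\Big)^{2k/(n-k)}\Big\}.
\]
In this range, the customary eigenvalue bounds can be dropped at no cost in rate when $k\le n/3$, and the fraction $1/3$ cannot be increased. A penalized likelihood estimator, not known to be efficiently computable, attains the rate. The sparsity-constrained maximum likelihood estimate targeted by the proximal distance algorithm of Xu and Lange can fall well short of it. If $p>10k$, $p$ grows like a power of $n$, and $k/n$ has a limit in $[1/4,1)$, its worst-case risk exceeds the minimax risk by a power of $n$. If $p>10k$ and both $p$ and $k\le(1-\epsilon)n$ are proportional to $n$, its loss can be polynomial in $n$ although the minimax risk is logarithmic.
\end{abstract}

\section{Introduction}

Many uses of a covariance matrix, from discriminant analysis to portfolio selection, depend on the linear combinations of features that have the least variance. An estimate can be accurate entry by entry and still overstate those variances many times over. The entropy loss of \citet{js} charges for such errors, and it is a common yardstick in comparing estimators. In this paper, we ask how small it can be made when the only prior information is that few pairs of features are correlated.

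Sparse covariance estimation has a well-developed theory for well-conditioned matrices. \citet{bl} analyze thresholding. \citet{cz} find minimax rates over row-sparse classes for a family of losses that includes entropy loss, which they treat by keeping the eigenvalues away from zero so that it behaves like squared Frobenius error. With $n$ cases, $p$ features and $k$ correlated pairs, \citet{lf} obtain the squared Frobenius rate $(p+k)\ln p/n$ for a local maximizer of a penalized likelihood. \citet{ljl} give a posterior rate and a minimax lower bound under the same kind of sparsity. Both papers also bound the spectrum above and below.

Likelihood methods such as that of \citet{bt} appear suited to going further, since the likelihood responds to directions of small variance. \citet{xl} seek to maximize it over all positive definite matrices with at most $k$ nonzero entries above the diagonal. Their constraint restricts neither the pattern nor the spectrum. Their proximal distance algorithm achieves lower entropy loss than thresholding in simulations where $k$ runs from a small fraction of $n$ to a multiple of $n$. Their convergence theorem concerns stationary points and leaves global optimality open. This raises two questions. What is the best entropy risk that any method can guarantee over their constraint set? Would a global optimizer deliver it?

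We answer the first question up to constant factors when $k\le(1-\epsilon)n$ and $\max(k+1,\epsilon n)\le p\le e^{n/\epsilon}$. The rate for well-conditioned matrices survives as long as there are three observations per correlated pair. With fewer, a near-collinearity hidden among $k+1$ features can dominate the risk. The answer to the second question is no. We construct a correlation matrix for which, when $k$ is a fixed fraction of $n$ and $p>10k$ grows polynomially, every global maximizer of the likelihood misses a real near-collinearity with high probability. The reason is that $k$ chance correlations fit the sample better. This can happen even when the sample covariance is nonsingular and $k$ is correctly specified.

The closest precedents come from sparse regression. \citet{verzelen} discovered that minimax risks there grow like $\exp\{Ck\ln(p/k)/n\}$, with unmatched constants in the exponent, and that variable screening fails in the same regime. \citet{rxz} locate the exact recovery threshold for binary coefficients with $k=o(\sqrt p)$ by a conditional second moment argument, a method we also use. Entropy loss requires more. We need the exact exponent when $k$ is proportional to $n$ and possibly far above $\sqrt p$, and we must rule out reduction to arbitrary subspaces of dimension proportional to $p$.

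\section{Background and minimax formulation}

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma)$ vectors and put $S=n^{-1}\sum_iX_iX_i^T$. The graph of a symmetric matrix has an edge for each nonzero entry above the diagonal. Write $\Ck$ for the positive definite matrices with at most $k$ edges, and
\[
f(\Gamma)=\ln\det\Gamma+\tr(\Gamma^{-1}S).
\]
A \emph{constrained maximum likelihood estimate} is a global minimizer of $f$ over $\Ck$. \citet{xl} add to $f$ a multiple $\rho/2$ of the squared distance to the sparse symmetric matrices. For nonsingular $S$, their Proposition 1 and Lemma 1 show that the global minimizers of this objective cluster at constrained maximum likelihood estimates as $\rho\to\infty$.

Such estimates exist almost surely whenever $k<n$. Indeed, $f$ splits over the connected components of a graph, each component has at most $k+1\le n$ vertices, and the lemma just cited makes each summand coercive. \citet{drton} show that a component with more than $n$ vertices makes the likelihood unbounded.

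If $\mu_1,\ldots,\mu_p$ are the eigenvalues of $\Sigma^{-1}\Gamma$, the entropy loss is
\[
L(\Gamma,\Sigma)=\sum_i\psi(\mu_i),\qquad \psi(\mu)=\mu-1-\ln\mu .
\]
It equals twice the Kullback--Leibler divergence $\mathrm{KL}\{N_p(0,\Gamma)\,\|\,N_p(0,\Sigma)\}$. The minimax risk is
\[
R(n,p,k)=\inf_{\hS}\ \sup_{\Sigma\in\Ck}\E L(\hS,\Sigma),
\]
where $\hS$ ranges over all positive definite estimators, sparse or not.

Our hard examples are stars. Label the features $0,\ldots,p-1$. Let the predictors $x=(x_1,\ldots,x_{p-1})^T$ be independent standard normals, and let feature $0$ be $y=w^Tx+\sqrt\delta z$, with $z$ another independent standard normal. The covariance matrix
\begin{equation}\label{eq:star}
\Sigma_{w,\delta}=\begin{pmatrix}\|w\|^2+\delta&w^T\\ w&I\end{pmatrix}
\end{equation}
lies in $\Ck$ when $w$ has at most $k$ nonzero entries. An estimate $\Gamma$ determines a covariance $G$ for the predictors, a regression vector $\beta$, and a residual variance $\sigma^2$. The chain rule for the divergence gives
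\begin{equation}\label{eq:chain}
L(\Gamma,\Sigma_{w,\delta})=L(G,I)+\psi(\sigma^2/\delta)+\delta^{-1}(\beta-w)^TG(\beta-w).
\end{equation}
An estimator that is unsure of $w$ must therefore pay about $1/\delta$, or else shrink $G$ in the directions where $w$ might lie. This already limits the useful range of $k$.

\begin{proposition}\label{prop:infinite}
If $k\ge n+1$ and $p\ge n+2$, then $R(n,p,k)=\infty$.
\end{proposition}

All proofs appear in the Appendix. From now on we fix $\epsilon\in(0,1)$ and assume
\begin{equation}\label{eq:range}
1\le k\le(1-\epsilon)n,\qquad \max(k+1,\epsilon n)\le p\le e^{n/\epsilon},\qquad n\ge n_0(\epsilon),
\end{equation}
with $n_0(\epsilon)$ sufficiently large. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\epsilon$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such factors.

\section{Hidden collinearity}

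A rough count suggests how small $\delta$ can be before the star becomes visible. Take $k$ proportional to $n$ and ignore factors $e^{O(n)}$. A given set of $k$ irrelevant predictors explains all but a fraction $\delta$ of the response with probability $\delta^{(n-k)/2}$, and there are $(p/n)^k$ such sets. Chance fits should thus rival the true one until $1/\delta$ reaches
\begin{equation}\label{eq:M}
M=(p/n)^{2k/(n-k)} .
\end{equation}

Showing that $w$ cannot be estimated at this noise level would not suffice. By \eqref{eq:chain}, an estimator that merely traps $w$ in a subspace of dimension $d$ can shrink $G$ there at a cost of about $d\ln(1/\delta)$. The next result excludes this strategy for all $d$ up to a constant multiple of $p$.

\begin{proposition}\label{prop:subspace}
There are constants $c,C$ with the following property. Assume \eqref{eq:range}, $k\ge n/3$, and $p\ge Cn$. Then there exist $\delta\le1/2$ with $\delta\asymp1/M$ and a prior on $k$-sparse vectors with $\|w\|^2=1-\delta$ such that
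\[
\Prob\{\dist(w,F)\ge1/2\}\ge1/2
\]
for every subspace $F\subset\Real^{p-1}$ of dimension at most $cp$ computed from $n$ observations of $N_p(0,\Sigma_{w,\delta})$.
\end{proposition}

The matrices involved are correlation matrices with largest eigenvalue below $2$. The prior gives the nonzero weights a continuous distribution, which produces $n-k$ rather than $n$ in the exponent. The proof bounds a moment, of order about $k^2/p$, of the inner product between two posterior draws. It then uses the tensor power inequality of \citet{welch} and \citet{sidel}, by which this moment is large for any distribution concentrated near a small subspace.

\section{Limits of sparse covariance estimation}

\subsection{A safeguarded likelihood estimator}\label{sec:estimator}

Overstating a variance by a large factor $\mu$ costs about $\mu$ in entropy loss but only about $\ln\mu$ in the criterion $f$. We correct this mismatch with a penalty on variances that greatly exceed their sample counterparts.

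Call a set $T$ of features \emph{small} if $|T|\le k+1$. The principal submatrix $S_T$ is then almost surely nonsingular. For a matrix $A$ with real eigenvalues, let $e_x(A)=\sum_i\{\lambda_i(A)-x\}_+$. With the constant $b=b(\epsilon)\ge1$ of Lemma~\ref{lem:wishart}, define
\[
Q(\Gamma)=\max_{T\text{ small}}e_b(S_T^{-1}\Gamma_T).
\]

A matrix $\Gamma\in\Ck$ has at most $2k$ non-isolated vertices. Starting from its components with at least two vertices, keep merging two sets whose union is small, by a fixed rule that depends only on the graph. Call the final sets the \emph{groups} of $\Gamma$. Any two groups together have more than $k+1$ vertices, so there are at most three. Define $t(\Gamma)\in(0,1]$ by
\[
\frac1{t(\Gamma)}=\Big\{1+\frac{Q(\Gamma)}p\Big\}\max\Big\{1,\ \max_{T\text{ a group of }\Gamma}\frac{\lambda_{\max}(S_T^{-1}\Gamma_T)}b\Big\}.
\]
Let $\Gamma^*$ minimize $f(\Gamma)-p\ln t(\Gamma)$ over $\Ck$ to within $1/n$. A measurable choice exists because the objective is continuous on the matrices with a given graph. If an isolated vertex has $\Gamma^*_{jj}>S_{jj}$, replace that entry by $S_{jj}$, which increases neither term of the objective. The estimator is
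\begin{equation}\label{eq:estimator}
\hS=t(\Gamma^*)\,\Gamma^*\in\Ck .
\end{equation}

\subsection{The minimax risk}

\begin{theorem}\label{thm:minimax}
Under \eqref{eq:range}, with $M$ as in \eqref{eq:M},
\[
R(n,p,k)\asymp\frac{p+k\ln p}n+p\ln\Big(1+\frac Mp\Big).
\]
The estimator \eqref{eq:estimator} attains this rate.
\end{theorem}

The proof also shows that the first term alone is the minimax rate over the members of $\Ck$ with spectrum in $[1/2,2]$. The second term is thus the price of dropping the eigenvalue bounds. It is at most $M$, and $M\le Cp/n$ when $k\le n/3$, so the rate is then unchanged.

To see that $1/3$ is sharp, suppose that \eqref{eq:range} holds, $k/n\to\theta\in(0,1)$, and $\ln p/\ln n\to\gamma\in[1,\infty)$. Then $R=n^{r(\theta,\gamma)+o(1)}$, where
\begin{equation}\label{eq:exponent}
r(\theta,\gamma)=\max\Big[\gamma-1,\ \min\Big\{\gamma,\ \frac{2\theta(\gamma-1)}{1-\theta}\Big\}\Big].
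\end{equation}
For every $\gamma>1$, this exponent leaves the well-conditioned value $\gamma-1$ exactly at $\theta=1/3$. It rises until $\theta=\gamma/(3\gamma-2)$. Beyond that point even the risk per feature diverges.

\subsection{The global maximum of the likelihood}

The safeguard is not needed in probability when $k\ln p=O(n)$, as the following bound shows.

\begin{proposition}\label{prop:mle}
Under \eqref{eq:range}, constrained maximum likelihood estimates have entropy loss $O_P(p/n+p^{Ck/n})$, uniformly over $\Sigma\in\Ck$.
\end{proposition}

The second term in this bound reflects a real failure.

\begin{theorem}\label{thm:mle}
Suppose that $k/n\to\theta\in(0,1)$, $p>10k$, and $\ln p/\ln n\to\gamma\in[1,\infty)$. Fix $0<a<2\theta(2\gamma-1)$. Let $\Sigma$ be the star \eqref{eq:star} with $\delta=n^{-a}$ and exactly $k$ nonzero weights, each equal to $\sqrt{(1-\delta)/k}$. There is $c=c(a,\theta,\gamma)>0$ such that, with probability tending to one, every global minimizer $\Gamma$ of $f$ over $\Ck$ satisfies $L(\Gamma,\Sigma)\ge cn^a$.
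\end{theorem}

Representing the near-collinearity takes almost all $k$ edges and lowers $f$ by about $a\ln n$. Spending the same edges on disjoint pairs with large chance correlations lowers $f$ by about $2\theta(2\gamma-1)\ln n$.

The exponent $2\theta(2\gamma-1)$ always exceeds the inner minimum in \eqref{eq:exponent}. It exceeds the second entry when $\theta\le1/2$ and the first when $\theta>1/2$. In the setting of Theorem~\ref{thm:mle}, constrained maximum likelihood therefore misses the minimax risk by a power of $n$ whenever
\[
\theta>\frac{\gamma-1}{4\gamma-2}.
\]
The right side is less than $1/4$, and it is zero when $\gamma=1$. Table~\ref{tab:rates} gives examples. In its first row $S$ is nonsingular, so the failing estimates include all cluster points, as $\rho\to\infty$, of global minimizers of the distance-penalized objective.

\begin{table}[htbp]\centering
\begin{tabular}{l|l|c|c|c}
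$p$&$k$&Well-conditioned rate&Minimax rate over $\Ck$&Constrained likelihood\\ \hline
$n$&$n/11$&$\ln n$&$\ln n$&$\ge n^{2/11-o(1)}$\\
$n^2$&$n/3$&$n$&$n$&$\ge n^{2-o(1)}$\\
$n^2$&$2n/5$&$n$&$n^{4/3}$&$\ge n^{12/5-o(1)}$\\
$n^2$&$2n/3$&$n$&$n^2\ln n$&$\ge n^{4-o(1)}$
\end{tabular}
\caption{Worst-case entropy risks implied by Theorems \ref{thm:minimax} and \ref{thm:mle}, with $k$ rounded down.}
\label{tab:rates}
\end{table}

\section{Discussion}

These results limit two kinds of improvement to the method of \citet{xl}. By Theorem~\ref{thm:minimax}, no change of algorithm, penalty or tuning can guarantee the well-conditioned rate over $\Ck$ when $\theta>1/3$ and $\gamma>1$. By Theorem~\ref{thm:mle}, solving their constrained problem exactly would not give a minimax procedure, even at some sparsity levels where the well-conditioned rate is attainable.

Several qualifications apply. The bounds describe the worst case for Gaussian data, so they do not conflict with good performance in simulations. Theorem~\ref{thm:mle} concerns global minimizers and says nothing about other stationary points that the algorithm may return. We have not shown that its exponent is exact, and we have not treated the window $(1-\epsilon)n<k\le n$. Finally, the estimator \eqref{eq:estimator} takes $k$ as known and involves a search over subsets. We do not know whether the minimax rate can be reached in polynomial time.

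\appendix
\section{Appendix}

\subsection*{Proof of Proposition \ref{prop:infinite}}

Give the first $n+1$ entries of $w$ independent standard normal priors, and set the rest to zero. Some unit vector $u$ supported on these entries is orthogonal to all $n$ observed predictor vectors. Given the data, $u^Tw$ is standard normal and independent of the component of $w$ orthogonal to $u$. With $g=u^TGu$, the posterior mean of $(\beta-w)^TG(\beta-w)$ is therefore at least $g$. Since $\psi$ is convex and nonnegative, $L(G,I)\ge\psi(g)$. By \eqref{eq:chain}, the Bayes risk is at least
\[
\min_{g>0}\{\psi(g)+g/\delta\}=\ln(1+1/\delta).
\]
Now let $\delta\to0$. \qed

\subsection*{Proof of Proposition \ref{prop:subspace}}

Put
\[
q=\lfloor(p-1)/k\rfloor,\qquad \nu=n-k+1,\qquad \delta=Kq^{-2k/\nu},\qquad m=\lceil k/q\rceil .
\]
We first choose a large constant $K$, and then take the constant in $p\ge Cn$ so large that $q$ exceeds any constant needed below. In particular $\delta\le1/2$. We have $kq\le p\le2kq$ and $q\asymp p/n$. The exponents $2k/\nu$ and $2k/(n-k)$ are bounded and differ by $O(1/n)$, while $\ln q\le n/\epsilon$. Hence $\delta\asymp1/M$.

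Fix $k$ disjoint sets of $q$ predictors. The support of $w$ consists of one uniformly chosen member of each set, independently. Its weights are $\sqrt{1-\delta}\,u/\|u\|$, where $u$ is uniform on $[1,2]^k$ and independent of the support. Every nonzero $w_j^2$ lies between $1/(8k)$ and $4/k$.

\begin{lemma}\label{lem:overlap}
If $w,w'$ are independent draws from this prior and $\tau=w^Tw'$, then
\[
\E\big\{\tau^{2m}(1-\tau)^{-n/2}e^{2n\tau}\big\}\le(C_1m/p)^m
\]
for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
The number $s$ of common support points is binomial with parameters $k$ and $1/q$. We have
\begin{equation}\label{eq:overlap}
0\le\tau\le\frac{4s}k,\qquad 1-\tau=\delta+\frac{\|w-w'\|^2}2\ge\frac{k-s}{8k},\qquad \Prob(s\ge x)\le2^kq^{-x}.
\end{equation}
We split the expectation into three parts.

Suppose first that $\tau\le1/2$. Since $k\ge n/3$, we have $(1-\tau)^{-n/2}e^{2n\tau}\le e^{3n\tau}\le e^{36s}$. Using $s^{2m}\le(2m)^{2m}e^s$, this part is at most
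\[
(8m/k)^{2m}\,\E(e^{37s};\,s\ge1)\le2(8m/k)^{2m}\{\exp(e^{37}k/q)-1\}\le C_2^m(m/k)^{2m}\min(1,k/q),
\]
with $C_2$ absolute. If $k\le q$, then $m=1$ and the bound is $C_2/(kq)\le2C_2/p$. If $k>q$, then $(m/k)^2\le2m/(kq)\le4m/p$. In both cases this part is at most $(4C_2m/p)^m$.

Next suppose that $\tau>1/2$ and $1-\tau\ge1/\ln q$. Then $s\ge k/8$, so this part is at most
\begin{equation}\label{eq:middle}
e^{2n}(\ln q)^{n/2}2^kq^{-k/8}.
\end{equation}

Finally suppose that $1-\tau<1/\ln q$. By \eqref{eq:overlap}, the supports satisfy $s\ge k-8k/\ln q$, an event of probability at most $(2e^8)^kq^{-k}$. Condition on both supports and on $w$, and let $u'\in[1,2]^k$ generate the weights of $w'$. The constraint $\|w-w'\|\le x$ confines $u'/\|u'\|$ to a set of diameter at most $3x$. It thus confines $u'$ to a cylinder of length $4\sqrt k$ and radius $6x\sqrt k$, whose volume is at most $(Cx)^{k-1}$. Summing over the ranges $2^i\delta\le1-\tau<2^{i+1}\delta$, we find that the conditional mean of $(1-\tau)^{-n/2}$ is at most
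\[
C^k\sum_{i\ge0}(2^i\delta)^{-n/2+(k-1)/2}\le C^n\delta^{-\nu/2}=C^nK^{-\nu/2}q^k .
\]
The third part is therefore at most $C^nK^{-\nu/2}$, where $C$ does not depend on $K$.

Recall that $\nu\ge\epsilon n$ and $k\ge n/3$. For $K$ and $q$ large, the third part and \eqref{eq:middle} are each at most $e^{-n/\epsilon}$. It remains to check that $m\ln(p/m)\le n/\epsilon$. For $m=1$ this is part of \eqref{eq:range}. For $m>1$, the left side is at most $(2k/q)\ln(2q^2)\le n$.
\end{proof}

We now prove the proposition. Write $y\in\Real^n$ for the observed responses, and note that $y\sim N_n(0,I)$ under every $w$. Let $\ell_w$ be the likelihood ratio of $\Sigma_{w,\delta}$ to the identity, $\ell$ its prior mean, and $\E_0$ expectation under the identity. For one observation, averaging the product of the two conditional densities of the response over the predictors gives a bivariate normal density with unit variances and correlation $\tau$, evaluated at $(y_i,y_i)$. Consequently,
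\[
\E_0(\ell_w\ell_{w'}\mid y)=(1-\tau^2)^{-n/2}\exp\Big(\frac{\tau\|y\|^2}{1+\tau}\Big).
\]
Under the prior predictive law, the event $\mathcal G=\{\ell\ge1/10,\ \|y\|^2\le2n\}$ fails with probability at most $1/10+2/n\le1/5$. Let $\langle\cdot\rangle$ denote the mean over independent posterior draws $w,w'$, and let $\pi$ be the prior. Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:replica}
\E\{1_{\mathcal G}\langle\tau^{2m}\rangle\}
=\E_0\Big\{\frac{1_{\mathcal G}}{\ell}\iint\tau^{2m}\ell_w\ell_{w'}\,d\pi\,d\pi\Big\}\le10(C_1m/p)^m .
\end{equation}

Enlarge $F$ if necessary so that its dimension is $d=\lfloor cp\rfloor$. Let $P_F$ be the orthogonal projection onto $F$, and let $\xi$ be uniform on the unit sphere of $F$. For every $w$,
\[
\E_\xi(\xi^Tw)^{2m}=\kappa\|P_Fw\|^{2m},\qquad \kappa=\prod_{i=0}^{m-1}\frac{2i+1}{d+2i}\ge\Big\{\frac m{e(d+2m)}\Big\}^m .
\]
The tensors $\E_\xi\,\xi^{\otimes2m}$ and $\langle w^{\otimes2m}\rangle$ have squared norms $\kappa$ and $\langle\tau^{2m}\rangle$, and their inner product is $\kappa\langle\|P_Fw\|^{2m}\rangle$. The Cauchy--Schwarz inequality yields
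\[
\langle\|P_Fw\|^{2m}\rangle\le\{\langle\tau^{2m}\rangle/\kappa\}^{1/2}.
\]
By \eqref{eq:replica} and the inequalities of Markov and Jensen,
\[
\Prob(\mathcal G,\ \|P_Fw\|\ge1/2)\le\sqrt{10}\,\{16eC_1(d+2m)/p\}^{m/2}.
\]
Since $m/p\le2/q$, this is at most $1/5$ for $c$ small and $q$ large. With probability at least $3/5$, we thus have $\dist(w,F)^2=1-\delta-\|P_Fw\|^2\ge1/4$. \qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

We use the following multiple of the Bhattacharyya divergence, with $\mu_i$ again the eigenvalues of $\Sigma^{-1}\Gamma$:
\[
D(\Gamma,\Sigma)=\sum_i\phi(\mu_i),\qquad\phi(\mu)=\ln\frac{(1+\mu)^2}{4\mu}.
\]
\citet{sra} proves that $\sqrt D$ is a metric on positive definite matrices. The function $\phi$ decreases on $(0,1]$, increases on $[1,\infty)$, is $1$-Lipschitz in $\ln\mu$, and satisfies $0\le\phi\le\psi$. For each $x\ge1$, the ratio $\psi/\phi$ is bounded on $(0,x]$ and $\psi'\le1$. Hence
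\begin{equation}\label{eq:LD}
L(\Gamma,\Sigma)\le C_xD(\Gamma,\Sigma)+e_x(\Sigma^{-1}\Gamma).
\end{equation}
For a set $T$ of features, put
\[
f_T(\Gamma)=\ln\det\Gamma_T+\tr(\Gamma_T^{-1}S_T),\qquad W_T=\Sigma_T^{-1/2}S_T\Sigma_T^{-1/2},
\]
where submatrices are taken before inverses and square roots. Write $W_j$ when $T=\{j\}$. The matrix $nW_T$ is standard Wishart with $n$ degrees of freedom. Let $U(\Gamma)$ be the set of non-isolated vertices of $\Gamma$.

\begin{lemma}\label{lem:wishart}
Let $\alpha=(n-k-1)/2$. There is $b=b(\epsilon)\ge1$ such that, for every small $T$, the product $V_T=\prod_i\max[1,1/\{b\lambda_i(W_T)\}]$ satisfies $\E V_T^\alpha\le2$. Also $\Prob\{e_9(W_T)>x\}\le e^{-cnx}$ for $x>0$. Consequently, with maxima taken over small sets,
\[
\E\ln V_T\le\frac Cn,\quad \E\max_TV_T\le CM,\quad \E e_9(W_T)\le\frac Cn,\quad \E\max_Te_9(W_T)\le\frac{Ck\ln p}n .
\]
\end{lemma}

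\begin{proof}
Let $m=|T|$, and let $\lambda_1\le\cdots\le\lambda_m$ be the eigenvalues of $W_T$. For $r\le m$, take an independent $m\times r$ standard Gaussian matrix $\Xi$. If $O$ is an orthonormal basis for its range, then $n(O^TW_T^{-1}O)^{-1}$ is standard Wishart with $n-m+r$ degrees of freedom, independently of $\Xi$ \citep[Theorem 3.2.11]{muirhead}. By the Bartlett decomposition, $\det(\Xi^TW_T^{-1}\Xi)$ has the law of
\[
\prod_{i=1}^r n\chi^2_{m-i+1}/\chi^2_{n-m+i},
\]
with all variables independent. Keeping only the $r$ largest eigenvalues of $W_T^{-1}$ shows that the same determinant is at least $(\lambda_1\cdots\lambda_r)^{-1}$ times an independent variable with the law of $\prod_{i=1}^r\chi_i^2$.

Chi-squared variables increase stochastically with their degrees of freedom, and $n-m+i\ge2\alpha+1$. Their moments satisfy
\[
\E(\chi^2_{k+1})^\alpha\le(k+1+2\alpha)^\alpha=n^\alpha,\qquad
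\frac1{\E(\chi^2_{2\alpha+1})^{-\alpha}}=\E(\chi_1^2)^\alpha\ge(c\alpha)^\alpha .
\]
Comparing the two descriptions of the determinant gives
\[
\E(\lambda_1\cdots\lambda_r)^{-\alpha}\le\{n/(c\alpha)\}^{2\alpha r}\le C_0^{\alpha r}
\]
for some $C_0=C_0(\epsilon)\ge1$. Take $b=2C_0$. Since $V_T=\max_{0\le r\le m}\prod_{i\le r}(b\lambda_i)^{-1}$, we obtain $\E V_T^\alpha\le\sum_{r\ge0}2^{-\alpha r}\le2$.

Next write $nW_T=\Psi^T\Psi$ with $\Psi$ an $n\times m$ standard Gaussian matrix. The set of matrices with operator norm at most $5\sqrt n/2$ has Gaussian measure at least $1/2$. The squared Frobenius distance from $\Psi$ to this set is $n\sum_i(\sqrt{\lambda_i}-5/2)_+^2\ge cn\,e_9(W_T)$. Gaussian isoperimetry gives the stated tail bound.

There are at most $\{ep/(k+1)\}^{k+1}$ small sets. The bounds on the means of $e_9$ follow by integrating the tail, with a union bound for the maximum. Jensen's inequality gives $\E\ln V_T\le\alpha^{-1}\ln2$ and
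\[
\E\max_TV_T\le2^{1/\alpha}\{ep/(k+1)\}^{(k+1)/\alpha}\le C(p/n)^{(k+1)/\alpha}\le CM .
\]
The last step uses $(k+1)/\alpha=2k/(n-k)+O(1/n)$ and $|\ln(p/n)|\le Cn$.
\end{proof}

The next lemma follows the familiar route of bounding square roots of likelihood ratios over a net; see \citet{ws}. Counting sign patterns of polynomials supplies a net whose size does not depend on the conditioning of $\Sigma$.

\begin{lemma}\label{lem:uniform}
For $\Sigma\in\Ck$, let
\[
Z=\sup_{\Gamma\in\Ck}\{D(\Gamma_U,\Sigma_U)-f_U(\Gamma)+f_U(\Sigma)\},\qquad U=U(\Gamma)\cup U(\Sigma).
\]
Then $Z\ge0$, and $\Prob(Z>Cuk\ln p/n)\le p^{-u}$ for all $u\ge1$. Moreover, every $\Gamma\in\Ck$ satisfies
\begin{equation}\label{eq:uniform}
D(\Gamma,\Sigma)\le f(\Gamma)-f(\Sigma)+Z_1,
\end{equation}
where $Z_1=Z+2\sum_j\psi(W_j)$ has mean at most $C(p+k\ln p)/n$.
\end{lemma}

\begin{proof}
Taking $\Gamma=\Sigma$ shows that $Z\ge0$. Fix one of the at most $p^{2k}$ graphs for $\Gamma$. This fixes $U$, and $|U|\le4k$. With $A=\Sigma_U^{1/2}\Gamma_U^{-1}\Sigma_U^{1/2}$, the expression in braces equals
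\[
\Phi(A)=2\ln\det\{(I+A)/2\}-\tr\{(A-I)W_U\}.
\]
A Gaussian integral shows that $\E e^{n\Phi(A)/4}=1$ for each fixed $A$.

Put $\Lambda=p^{C_0u}$ with $C_0=C_0(\epsilon)$ large. Consider the event that $\tr(\Sigma^{-1}S)\le\Lambda$ and $S_T\succeq\Sigma_T/\Lambda$ for every small $T$. By Markov's inequality and Lemma~\ref{lem:wishart}, it fails with probability at most $(p+CM)/\Lambda$. On this event $\tr W_U\le\Lambda$, because $U$ is a union of components of $\Sigma$. The set $U$ is also a union of components $T$ of $\Gamma$, each of them small, so
\[
\tr(AW_U)=\sum_T\tr(\Gamma_T^{-1}S_T)\ge\Lambda^{-1}\sum_T\tr(\Gamma_T^{-1}\Sigma_T)=\Lambda^{-1}\tr A .
\]
Thus $\Phi(A)\le2p\ln(1+\tr A)+\Lambda-\Lambda^{-1}\tr A$, which is negative when $\tr A\ge\Lambda^3$.

Classify the matrices with $\tr A<\Lambda^3$ by the signs of $\det(\Gamma_U)(A_{ij}-x)$, where $x$ runs over the multiples of $\Lambda^{-3}$ in $[-\Lambda^3,\Lambda^3]$. These are at most $3p^2\Lambda^6$ polynomials of degree at most $p$ in at most $5k$ free entries of $\Gamma_U$. By the theorem of \citet{warren}, in the form given by \citet{gj}, $N$ polynomials of degree at most $d$ in $v\le N$ variables realize at most $(8edN/v)^v$ sign vectors in $\{-1,0,1\}^N$. Over all graphs there are therefore at most $\Lambda^{Ck}$ classes.

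Choose a nonrandom representative of each class. Except with probability $1/\Lambda$, all representatives have $\Phi(A)\le4(Ck+1)\ln\Lambda/n$. Within a class, the entries of $A$ vary by at most $\Lambda^{-3}$. The gradient $2(I+A)^{-1}-W_U$ of $\Phi$ has operator norm at most $\Lambda+2$ on the positive definite cone. So $\Phi$ varies within a class by at most $p^2(\Lambda+2)\Lambda^{-3}\le1/n$. Since $M\le p^C$, the total failure probability is at most $p^{-u}$ for $C_0$ large. This proves the tail bound, and integration gives $\E Z\le Ck\ln p/n$.

Each $j\notin U$ is isolated in both matrices. With $x=(1+\Sigma_{jj}/\Gamma_{jj})/2$, its contribution to $D(\Gamma,\Sigma)-f(\Gamma)+f(\Sigma)$ is $2\{\ln x-(x-1)W_j\}\le2\psi(W_j)$. This proves \eqref{eq:uniform}. Finally, $\E\psi(W_j)=\E\ln(1/W_j)\le\ln\{n/(n-2)\}$.
\end{proof}

\begin{proof}[Proof of the upper bound]
The definitions give $Q(\Sigma)\le b\max_TV_T$ and $\lambda_{\max}(S_T^{-1}\Sigma_T)/b\le V_T$. The groups of $\Sigma$ are nonrandom. By Lemmas \ref{lem:wishart} and \ref{lem:uniform} and Jensen's inequality, the variable $Y=Z_1-p\ln t(\Sigma)+1/n$ satisfies
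\[
\E Y\le C\Big\{\frac{p+k\ln p}n+p\ln\Big(1+\frac Mp\Big)\Big\}.
\]
Put $t=t(\Gamma^*)$. Comparing the objective at $\Gamma^*$ and $\Sigma$ and applying \eqref{eq:uniform}, we get $D(\Gamma^*,\Sigma)-p\ln t\le Y$. The Lipschitz property of $\phi$ then gives $D(\hS,\Sigma)\le Y$. Also, since $x/(1+x)\le\ln(1+x)$,
\[
Q(\hS)\le tQ(\Gamma^*)\le\frac{Q(\Gamma^*)}{1+Q(\Gamma^*)/p}\le\min(p,-p\ln t)\le\min(p,Y).
\]

By \eqref{eq:LD}, it remains to bound $\E e_{36b}(B)$ for $B=\Sigma^{-1/2}\hS\Sigma^{-1/2}$. Partition the features into the groups of $\Sigma$ and the set $T_0$ of its isolated vertices. A positive definite matrix with at most four diagonal blocks is dominated by four times its block diagonal part. Hence $e_{36b}(B)\le4\sum_Te_{9b}(B_T)$, where the sum runs over the partition and $B_T=\Sigma_T^{-1/2}\hS_T\Sigma_T^{-1/2}$.

Let $T$ be a group of $\Sigma$, and put $u=\max\{9,\lambda_{\max}(W_T)\}$. The Courant--Fischer theorem gives $\lambda_i(B_T)\le u\lambda_i(S_T^{-1}\hS_T)$. It follows that
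\[
e_{9b}(B_T)\le uQ(\hS)+pb(u-9)\le9Y+(1+b)p\,e_9(W_T).
\]
The last term has mean at most $Cp/n$.

For $T_0$, note that $\hS$ is block diagonal over its own groups and isolated vertices. By construction, $\hS_T\preceq bS_T$ on each such block $T$. Because $\Sigma_{T_0}$ is diagonal, $B_{T_0}$ is block diagonal with blocks dominated by $bW_{T\cap T_0}$. Therefore
\[
e_{9b}(B_{T_0})\le3b\max_{T\text{ small}}e_9(W_T)+b\sum_je_9(W_j).
\]
By Lemma~\ref{lem:wishart}, this has mean at most $C(p+k\ln p)/n$.
\end{proof}

\begin{proof}[Proof of the lower bound]
The first term comes from two standard packings of matrices with spectrum in $[1/2,2]$. On such matrices, both $L$ and $D$ are comparable to squared Frobenius distance.

For the first packing, take diagonal matrices with entries $1$ or $1+c_0/\sqrt n$. By the Varshamov--Gilbert bound, at least $2^{p/8}$ of them differ pairwise in at least $p/8$ entries. For the second, let $m=\min(k,\lfloor p/4\rfloor)\ge k/5$. Match $m$ fixed features injectively to other features, and give the matched pairs correlation $c_0\sqrt{\ln p/n}$, with unit variances. There are at least $(p/2)^m$ injections, and each is within Hamming distance $m/2$ of at most $2^mp^{m/2}$ of them. So at least $(\sqrt p/4)^m$ injections differ pairwise in more than $m/2$ places.

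The two packings are separated in $D$ by multiples of $c_0^2p/n$ and $c_0^2m\ln p/n$. Their $n$-sample Kullback--Leibler divergences from the identity are at most $Cc_0^2p$ and $Cc_0^2m\ln p$. For small $c_0$, Fano's inequality in the metric $\sqrt D$, together with $L\ge D$, gives $R\ge c(p+k\ln p)/n$.

If $k<n/3$ or $p/n$ is below the constant of Proposition~\ref{prop:subspace}, then $p\ln(1+M/p)\le M\le Cp/n$ and we are done. Otherwise use the prior of that proposition, with $d=\lfloor cp\rfloor$. Given an estimate, let $F$ be spanned by $\beta$ and eigenvectors for the $d-1$ smallest eigenvalues of $G$. Let $g$ be the minimum of $1$ and the $d$th smallest eigenvalue. Then
\[
L(G,I)\ge d\psi(g),\qquad(\beta-w)^TG(\beta-w)\ge g\dist(w,F)^2 .
\]
By \eqref{eq:chain}, with probability at least $1/2$ the loss is at least
\[
\min_{g>0}\Big\{d\psi(g)+\frac g{4\delta}\Big\}=d\ln\Big(1+\frac1{4\delta d}\Big)\asymp p\ln\Big(1+\frac Mp\Big).\qedhere
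\]
\end{proof}

The two packings also give the lower bound over the members of $\Ck$ with spectrum in $[1/2,2]$. Minimizing $f$ over that compact class attains the rate $(p+k\ln p)/n$, by \eqref{eq:uniform} and the comparability of $L$ and $D$. This justifies the remark after the theorem.

\subsection*{Proof of Proposition \ref{prop:mle}}

Let $\Gamma$ be a global minimizer and put $U=U(\Gamma)\cup U(\Sigma)$. Replacing $\Gamma_U$ by $\Sigma_U$ produces another member of $\Ck$, so $f_U(\Gamma)\le f_U(\Sigma)$. Hence
\begin{equation}\label{eq:mleD}
D(\Gamma_U,\Sigma_U)\le Z .
\end{equation}
Since $\psi(\mu)\le\psi(\mu)+\psi(1/\mu)=4(e^{\phi(\mu)}-1)$, we have $L(\Gamma_U,\Sigma_U)\le4(e^Z-1)$. Outside $U$, optimality forces $\Gamma_{jj}=S_{jj}$. Thus $L(\Gamma,\Sigma)\le4e^Z+\sum_j\psi(W_j)$. Apply Lemma~\ref{lem:uniform} with $u=1$ to the first term and Markov's inequality to the second. \qed

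\subsection*{Proof of Theorem \ref{thm:mle}}

Condition \eqref{eq:range} holds for large $n$ with $\epsilon=\min(\theta,1-\theta)/2$. In this proof $C$ may depend on $\theta$ and $\gamma$, but not on the parameter $\eta$ introduced below. Let $N=\{1,\ldots,k\}$ be the leaves of the star and $\omega=\sqrt{(1-\delta)/k}$ their common weight. Put $v=(1,-w^T)^T$, so that $v^T\Sigma v=\delta$. We will show that $v^T\Gamma v$ stays bounded away from zero at every global minimizer.

We begin with the improvement in $f$ available from chance correlations.

\begin{lemma}\label{lem:matching}
With probability tending to one,
\[
\min_{\Gamma\in\Ck}f(\Gamma)-f(\diag S)\le-\{2\theta(2\gamma-1)-o(1)\}\ln n .
\]
\end{lemma}

\begin{proof}
For two predictors, $r_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$ has density $c_n(1-r^2)^{(n-3)/2}$, with $c_n\asymp\sqrt n$. Choose $x$ so that $\Prob(|r_{ij}|\ge x)=\pi_0$, where $\pi_0=2k/\binom{p-1}2=n^{1-2\gamma+o(1)}$. If $z^2=2\zeta\ln n/n$ with $\zeta>0$ fixed, integrating the density over $[z,z+n^{-1/2}]$ gives $\Prob(|r_{ij}|\ge z)\ge n^{-\zeta-o(1)}$. Hence $x^2\ge\{2(2\gamma-1)-o(1)\}\ln n/n$.

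Join two predictors when $|r_{ij}|\ge x$, and let $\nu$ be the size of a largest matching in this graph. The expected number of edges is $2k$. By rotation invariance, two edges that share a vertex occur independently. The expected number of such pairs is thus at most $8k^2/(p-1)\le0.8k$. Deleting one edge from each pair leaves a matching, so $\E\nu\ge1.2k$. Removing a predictor lowers $\nu$ by at most one, and does so for at most $2\nu$ predictors. The Efron--Stein inequality gives $\operatorname{Var}\nu\le2\E\nu$, so $\nu\ge k$ with probability tending to one.

Let $\Gamma$ agree with $S$ on the diagonal and on $k$ matched pairs, and vanish elsewhere. Then $\Gamma\in\Ck$ and $f(\Gamma)-f(\diag S)=\sum\ln(1-r_{ij}^2)\le-kx^2$.
\end{proof}

The next lemma is deterministic. A matrix that fits the leaves reasonably well and gives $v$ a small variance must attach nearly all its edges to a bounded number of vertices.

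\begin{lemma}\label{lem:hubs}
Fix $C_1>0$ and $\eta\in(0,1)$. There is $c_\eta>0$ such that the following holds for large $n$. Suppose $\Gamma\in\Ck$, $D(\Gamma_N,I)\le C_1\ln n$, and $v^T\Gamma v\le c_\eta$. Then $\Gamma$ has at most $6\eta k$ non-isolated vertices outside $N\cup\{0\}$. Moreover, some set $H\subset N\cup\{0\}$ with $0\in H$ and $|H|\le6C_1+1$ meets all but at most $10\eta k$ edges of $\Gamma$.
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ may depend on $\eta$ and $C_1$. By interlacing and the monotonicity of $\phi$ on either side of $1$, passing to principal submatrices cannot increase $D$. The hypothesis also implies that, for each fixed $x>0$, only $O(\ln n)$ singular values of $\Gamma_N-I$ are at least $x$.

Let $r=\lceil2/\eta\rceil$ and $c_\eta=\eta/\{16(r+1)\}$. Call $j\in N$ \emph{regular} if its degree is at most $r$, $\Gamma_{jj}\ge1/2$, and $|(\Gamma v)_j|\le\omega\Gamma_{jj}/2$. At most $\eta k$ vertices have degree above $r$. The other members of $N$ split into $r+1$ independent sets $J$, on each of which $\Gamma_J$ is diagonal. Each $J$ contains $O(\ln n)$ vertices with $\Gamma_{jj}<1/2$. Bessel's inequality in the inner product defined by $\Gamma$ gives
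\[
\sum_{j\in J}(\Gamma v)_j^2/\Gamma_{jj}\le v^T\Gamma v\le c_\eta .
\]
A vertex that violates only the last condition of regularity contributes at least $\omega^2/8\ge1/(16k)$ to this sum. Altogether, all but $2\eta k+O(\ln n)$ members of $N$ are regular.

Assign a parent to each regular $j$. If $j$ is adjacent to $0$, its parent is $0$. Otherwise $(\Gamma v)_j=-\omega\sum_{l\in N}\Gamma_{jl}$, so $|\sum_{l\in N\setminus\{j\}}\Gamma_{jl}|\ge1/4$. In that case choose as parent a neighbor $l\in N$ with $|\Gamma_{jl}|\ge1/(4r)$.

Let $P$ be the set of parents other than $0$. We claim that $|P|=O(\ln n)$. Choose one child $j(l)$ of each $l\in P$. Row $j(l)$ of $\Gamma_N-I$ is nonzero in at most $r$ columns other than $l$. Join $l$ to each of those columns that lies in $P$. The resulting graph on $P$ has average degree at most $2r$, so it has an independent set $P'$ of size at least $|P|/(2r+1)$. The submatrix of $\Gamma_N-I$ with rows $j(l)$ and columns $l$, for $l\in P'$, is diagonal, and its diagonal entries have magnitude at least $1/(4r)$. Thus $\Gamma_N-I$ has $|P'|$ singular values at least this large, which proves the claim.

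Call the edge from a regular $j\notin P$ to its parent a \emph{spoke}. These edges are distinct, and for large $n$ there are at least $(1-3\eta)k$ of them. At most $3\eta k$ edges are not spokes, which proves the first assertion. Call a spoke \emph{pendant} if its child has degree one. The child of any other spoke meets an edge that is not a spoke. Hence all but at most $9\eta k$ edges are pendant spokes.

Let $H$ consist of $0$ and the members of $P$ with at least $\sqrt k$ pendant spokes. At most $9\eta k+\sqrt k\,|P|\le10\eta k$ edges avoid $H$. Restrict $\Gamma_N-I$ to the rows of pendant children and the columns in $H\setminus\{0\}$. These columns have disjoint supports and norms at least $k^{1/4}/(4r)\ge k^{1/5}$. Since $\Gamma_N$ is positive definite, it has at least $|H|-1$ eigenvalues exceeding $k^{1/5}$. For large $n$, each contributes at least $(\ln n)/6$ to $D(\Gamma_N,I)$. Hence $|H|\le6C_1+1$.
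\end{proof}

\begin{proof}[Proof of the theorem]
Fix a small $\eta>0$. The conclusion of Lemma~\ref{lem:matching} and the following three statements hold simultaneously with probability tending to one.
\begin{itemize}
\item[i)] We have $Z\le C_1\ln n$, with $C_1=C_1(\theta,\gamma)$, and $\max_jS_{jj}\le2$. This follows from Lemma~\ref{lem:uniform} and a chi-squared tail bound.
\item[ii)] Every set $U\supset N\cup\{0\}$ with at most $6\eta k$ further members satisfies $S_U\succeq n^{-C\eta}\Sigma_U$. Indeed, there are at most $e^{C\eta n\ln n}$ such sets, and Lemma~\ref{lem:wishart} at sparsity $\lfloor(1+6\eta)k\rfloor$ gives $\Prob(V_U>x)\le2x^{-\epsilon n/4}$ for $x\ge1$.
\item[iii)] For every set $O$ of predictors and every positive definite $\Gamma_O$ with at most $10\eta k$ edges,
\[
f_O(\Gamma)\ge f_O(\diag S)-C\eta\ln n .
\]
To see this, apply Lemma~\ref{lem:uniform} to the predictors, whose covariance is $I$, at sparsity $\lceil10\eta k\rceil$. On the non-isolated set $U'$ of $\Gamma_O$, it gives $f_{U'}(\Gamma)\ge f_{U'}(I)-C\eta\ln n$. Then use the fact that $\diag S$ minimizes $f$ among diagonal matrices, one coordinate at a time.
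\end{itemize}

Let $\Gamma$ be a global minimizer, and suppose that $v^T\Gamma v\le c_\eta$. Put $U=U(\Gamma)\cup N\cup\{0\}$. Since $\Sigma_N=I$, interlacing and \eqref{eq:mleD} give $D(\Gamma_N,I)\le C_1\ln n$. Lemma~\ref{lem:hubs} supplies a set $H$ whose size is bounded independently of $\eta$. It also shows that ii) applies to $U$ and that iii) applies to the complement $O$ of $H$.

The difference $f(\Gamma)-f_O(\Gamma)=f_U(\Gamma)-f_{U\setminus H}(\Gamma)$ is the likelihood criterion for a Gaussian regression of the features in $H$ on those in $U\setminus H$. It is at least its unrestricted minimum, so
\[
f(\Gamma)-f_O(\Gamma)\ge|H|+\ln\frac{\det S_U}{\det S_{U\setminus H}}\ge|H|+\ln\delta-C\eta|H|\ln n .
\]
The second inequality uses ii), the monotonicity of Schur complements, and the identities $\det\Sigma_U=\delta$ and $\Sigma_{U\setminus H}=I$. By i), $f_H(\diag S)\le|H|(1+\ln2)$. Adding iii), we obtain
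\[
f(\Gamma)-f(\diag S)\ge-(a+C\eta)\ln n-C .
\]
If $\eta$ is chosen so that $a+C\eta<2\theta(2\gamma-1)$, this contradicts Lemma~\ref{lem:matching} for large $n$.

Every global minimizer therefore has $v^T\Gamma v>c_\eta$. The largest eigenvalue of $\Sigma^{-1}\Gamma$ then exceeds $c_\eta/\delta=c_\eta n^a$. For large $n$, it follows that $L(\Gamma,\Sigma)\ge\psi(c_\eta n^a)\ge c_\eta n^a/2$.
\end{proof}

\end{document}
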